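# Strong learning of Probabilistic Multiple Context-Free Grammars without well-nestedness or local unambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that recovers an anchored probabilistic multiple context-free grammar, up to isomorphism, from a sample of its strings. It is consistent on a class that properly contains all the classes of Clark (2021c). The grammars may have any dimension and any rank, neither known to the learner, and they need not be well-nested, locally unambiguous or complete. Nonterminals whose occurrences can cross need several anchors, and we show that no fixed number is enough for all grammars. The production probabilities converge at rate $N^{-1/2}$.

## 1 Introduction

A language learner hears strings but must end up with trees, and some constituents of those trees are discontinuous. Multiple context-free grammars (MCFGs; Seki et al., 1991) are a standard model of such structures. Yoshinaka (2009, 2010) gave distributional learners for them, and Kuriyama (2026a) has recently identified further classes with the help of a supplied finite monoid homomorphism. These learners are *weak*: they find the right strings. A *strong* learner must find the right grammar. Clark (2013) achieved this for some context-free grammars by choosing a canonical grammar for each language, a line continued by Kuriyama (2026b).

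For probabilistic grammars, Clark and Fijalkow (2020) obtained a strong learner using *anchors* (Stratos et al., 2016), lexical items that belong to just one nonterminal. Clark (2021a) relaxed their normal form, and Clark (2021b) treated tree adjoining grammars with trees as input. The closest result to ours is Theorem 2 of Clark (2021c). For each rank bound $r$ it gives a consistent estimator, from strings, for a class $\mathfrak P_r$ of anchored MCFGs. These must have dimension at most 2 and be well-nested, locally unambiguous and complete. That paper leaves open whether the approach extends to grammars that are not well-nested.

We show that it does, and we enlarge the well-nested class as well. Apart from anchoring, our two main assumptions are that the anchors can be told apart from the other lexical items (*separation*), and that no production can be traded for simpler ones (*canonicity*). Both follow from Clark's conditions. Theorem 2 gives a single algorithm, with no hyperparameters, that learns every such grammar provided its self-crossing nonterminals have enough anchors. The proviso is vacuous for well-nested grammars. The theorem holds for every choice of positive probabilities with finite expected length, and comes with convergence rates.

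There are two technical steps. First, two anchors are enough to reveal whether a nonterminal crosses itself, and this tells the learner which occurrences of an anchor it can trust. Second, the weight of a production can be recovered as the least positive root of a polynomial whose coefficients are observable. This is what removes local unambiguity, even for context-free grammars.

We take several tools from Clark and Fijalkow (2020) and Clark (2021c): Dyck pairs, the selection of anchors as extremal elements, the ordering of productions, the frequency threshold $\sqrt N$, and the rescaling of nonterminals.

## 2 Definitions

### 2.1 Grammars

We use the normal form of Clark (2021c), without the bound on dimension.

**Definition 1.** A grammar is a tuple $G=\langle\Sigma,V,S,P\rangle$, where $\Sigma$ is an ordered alphabet, each $A\in V$ has a dimension $\dim A\ge1$, and $\dim S=1$. Productions are of two kinds.

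- A *lexical* production $A(\mathbf b)$ has $A\ne S$ and $\mathbf b\in\Sigma^{\dim A}$. Its rank is 0, and $\mathbf b$ is an *entry* of $A$.
- A *nonlexical* production $A\to f(B_1,\dots,B_k)$ has rank $k\ge1$ and all $B_i\neq S$. Here $f$ is a $(\dim A)$-tuple of nonempty strings, which together contain each variable $x_{i,j}$ ($i\le k$, $j\le\dim B_i$) exactly once, and nothing else. The variable $x_{i,j}$ precedes $x_{i,j+1}$, and $x_{i,1}$ precedes $x_{i+1,1}$. If $k=1$ and $A\ne S$, then $\dim B_1>\dim A$.

A production is *well-nested* if the variables of two children $i\neq i'$ never occur in the pattern $i\dots i'\dots i\dots i'$. A grammar is well-nested if all its productions are.

The *growth* of a nonlexical production is $\sum_i\dim B_i-\dim A$, with the last term omitted when $A=S$. It is nonnegative, and positive at rank 1. Lexical productions have growth 0. When nonlexical productions of ranks $k$ and $k'$ are composed, the rank becomes $k+k'-1$ and the growths add. So a composite is strictly greater than each of its parts in the lexicographic order on (rank, growth).

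An *anchor* of $A$ is an entry of $A$ whose letters are distinct and occur in no other production. We consider grammars equipped with a nonempty set $X_A$ of anchors for each $A\ne S$. By default $X_A$ contains all of them, and from now on "anchor" means a member of some $X_A$. Productions other than the anchor productions are *proper*.

An *instance* of a nonlexical production is the tuple obtained from $f$ by substituting an anchor of $B_i$ for the variables of the $i$th child, for each $i$. The only instance of a lexical production is its entry.

### 2.2 Derivation trees

Derivation trees and yields are defined as usual. A *derivation* is a tree whose root has left hand side $S$. Its yield is a *sentence*, and $L=\mathcal L(G)$ is the set of sentences. In a target grammar, every symbol and production is assumed to occur in some derivation. We write $G-\pi$ for $G$ with the production $\pi$ deleted.

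Each leaf of a derivation occupies a set of positions in the yield, and these spell its entry from left to right. A *cherry* is a node labelled by a proper production all of whose children, if it has any, are anchor leaves. Every derivation has a cherry.

We also need sentential forms. A *form* is a finite sequence of positions. Some carry non-anchor letters. The rest are partitioned into *blocks*, each labelled by a nonterminal whose dimension is the size of the block. To rewrite an $A$-block by a proper production for $A$, replace its $j$th position by the $j$th component of the production, for each $j$. The variables of the $i$th child become a new block labelled $B_i$.

The *bare* form is a single $S$-block, and the *forms of $G$* are those reachable from it by rewriting. Each derivation has a form, whose blocks are its anchor leaves. A *spelling* of a form writes an anchor of the appropriate nonterminal on each block. Thus $L$ is the set of spellings of the non-bare forms of $G$.

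Two disjoint sets of positions *cross* if there are $i<i'<j<j'$ with $i,j$ in one set and $i',j'$ in the other. A nonterminal $A$ is *wild* if two $A$-blocks cross in some form of $G$, and *tame* otherwise. If two leaves cross, the production at their lowest common ancestor is not well-nested. So a well-nested grammar has no wild nonterminals.

**Definition 2.** $G$ is *anchored* if every $A\ne S$ has an anchor and every wild $A$ has at least two.

### 2.3 Examples

**Example 1.** The copy grammar of Clark (2021c) has productions $A(a,a')$, $A(b,b')$ and
$$S(x_1x_2)\leftarrow A(x_1,x_2),\qquad A(x_1y_1,x_2y_2)\leftarrow A(x_1,x_2),A(y_1,y_2).$$
Here $A$ is wild.

The next two examples are context-free, and each non-start nonterminal has two anchors.

**Example 2.** Take $S\to AA$ and $A\to AA$. The left-branching and right-branching trees of a sentence share no proper constituent of length at least 2. So no sentence forces $A\to AA$ at a fixed place, and local unambiguity fails.

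**Example 3.** Take $S\to AB$ together with either $A\to AC$ or $B\to CB$. Both grammars have the non-bare forms $AC^*B$, and they define the same family of string distributions. A strong learner has to choose between them.

## 3 The problem

When an anchor $(a,a')$ occurs several times in a sentence, we do not see which $a$ belongs with which $a'$. In a well-nested grammar they match like brackets. For a wild nonterminal one might hope that a second anchor would reveal the matching. In fact no fixed number of anchors does so.

**Lemma 1.** *For every $k\ge2$ there are two non-isomorphic probabilistic grammars with the same string distribution, each having a single non-start nonterminal, of dimension 2, with $k$ anchors.*

*Proof.* Let the only productions for $A$ be $A(a_i,a_i')$ for $i\le k$, with equal probabilities. Put $n=k+1$. For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\pi_\sigma$ be the start production with $n$ children $A$ and function
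$$x_{1,1}\cdots x_{n,1}\;x_{\sigma(1),2}\cdots x_{\sigma(n),2}.$$
One grammar chooses $\pi_\sigma$ uniformly among the even permutations, and the other among the odd ones.

Fix the anchors $c:\{1,\dots,n\}\to\{1,\dots,k\}$ chosen by the children. The yield depends only on $c$ and $c\circ\sigma$. Since $n>k$, some transposition $t$ satisfies $c\circ t=c$. Then $\sigma\mapsto t\circ\sigma$ is a bijection from the even to the odd permutations that preserves the yield. ∎

This is the familiar vanishing of the $(k+1)$st exterior power of a $k$-dimensional space. It shows that the number of anchors must be allowed to depend on the grammar.

## 4 Sure blocks

Let $X$ be a set of tuples of letters in which no letter is used twice. A *nesting* of a string $w$ for $X$ partitions the positions carrying letters of $X$ into pairwise noncrossing sets, each spelling a member of $X$. A language is *nested for $X$* if each of its strings has a nesting.

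**Lemma 2.** *A string has at most one nesting for $X$. One can find it, or determine that there is none, in polynomial time.*

*Proof.* Delete the letters outside $X$. Let $i$ be the rightmost position carrying the first letter of a tuple. Every other set in a nesting starts to the left of $i$. So a position lying between two members of the set of $i$, but not in that set, would give a crossing. The set of $i$ is therefore an interval starting at $i$, and is determined. An interval crosses nothing, so we may delete it and repeat. ∎

From now on $G$ is anchored. We define the *sure $A$-blocks* of a sentence as follows.

- If $A$ is tame, they are the sets in the nesting of the sentence for $X_A$.
- If $A$ is wild, they are the position sets of those anchors of $A$ that occur exactly once.

**Lemma 3.** *$A$ is tame if and only if $L$ is nested for $X_A$. A sure $A$-block of a sentence is an anchor leaf for $A$ in every derivation of that sentence.*

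*Proof.* If $A$ is tame, its anchor leaves in any derivation form a nesting. With Lemma 2, this proves one direction of the first claim, and the second claim for tame $A$. For wild $A$ the second claim is immediate from the definition of an anchor.

Now suppose that $A$ is wild and $L$ is nested for $X_A$. Take distinct $\mathbf a,\mathbf b\in X_A$ and a form of $G$ with two crossing $A$-blocks. Let $w$ spell this form with $\mathbf b$ on all its $A$-blocks. For any one $A$-block $\beta$, respell $\beta$ with $\mathbf a$. The result is a sentence, and its nesting must contain $\beta$. The same partition is a nesting of $w$. Hence all the $A$-blocks belong to the unique nesting of $w$, although two of them cross. This is a contradiction. ∎

The learner also has to find the anchors. Distinct letters $(x,y)$ form a *Dyck pair* if they occur equally often in every sentence, and no prefix of a sentence has more $y$'s than $x$'s. A *bundle* is a tuple $(x_1,\dots,x_d)$, with $d\geq 1$, such that

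- $(x_i,x_j)$ is a Dyck pair whenever $i<j$, and
- no $x_i$ forms a Dyck pair, in either order, with a letter outside the tuple.

Distinct bundles share no letters. If $A$ has at least two anchors then each is a bundle: replacing one occurrence of it by another anchor lowers the counts of its own letters and of no others.

**Lemma 4.** *Suppose every anchor is a bundle. Then an entry that shares a letter with a bundle $\mathbf x$ has $\mathbf x$ as a subsequence.*

*Proof.* This is clear if $\mathbf x$ is an anchor. Otherwise no anchor shares a letter with $\mathbf x$. Take a derivation with a leaf carrying the entry, and replace all other leaves by anchors. Every letter of $\mathbf x$ in the yield now comes from that leaf. By the Dyck conditions all the letters of $\mathbf x$ occur, with their first occurrences in order. ∎

Let $\mathbf x$ be a bundle of dimension $d$. If $L$ is nested for the set of all bundles of dimension $d$, a *clear occurrence* of $\mathbf x$ in a sentence is a set in that nesting which spells $\mathbf x$. Otherwise it is the set of positions of the letters of $\mathbf x$, provided each occurs exactly once.

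For $\mathbf t\in\Sigma^d$, write $\mathbf x\le\mathbf t$ if replacing a clear occurrence of $\mathbf x$ by $\mathbf t$ always turns a sentence into a sentence. This relation depends only on $L$. When all anchors are bundles, Lemma 3 shows that a clear occurrence of an anchor is a sure block.

## 5 Other conditions

The first condition is used only to find the anchors. Call $\mathbf t$ a *substitute* if it is not an anchor and $\mathbf a\le\mathbf t$ for some anchor $\mathbf a$.

**Definition 3.** $G$ is *separated* if:

- (S0) every anchor is a bundle;
- (S1) if $\mathbf x$ is a bundle, $\mathbf b\in X_B$ and $\mathbf x\le\mathbf b$, then $\mathbf x\in X_B$;
- (S2) every anchor occurs in some sentence that has no substitute of higher dimension as a subsequence.

The second condition makes choices like the one in Example 3. A *possible production* is one allowed by Definition 1 that contains no anchor letter. Order the possible productions by rank, then by growth, and then alphabetically, naming each nonterminal by its first anchor. Call this total order $\prec$. Whenever we add fresh anchors, we put their letters last in the alphabet, so $\prec$ does not change.

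A possible production is *valid* if rewriting by it always takes a form of $G$ to a form of $G$.

**Definition 4.** $G$ is *canonical* if, for each proper production $\pi$, some form is lost when $\pi$ is deleted and all valid productions $\rho\prec\pi$ are added.

This condition does not restrict the languages generated.

**Lemma 5.** *For each anchored $G$ there is exactly one canonical grammar with the same nonterminals, the same sets $X_A$ and the same forms.*

*Proof.* Validity depends only on the set of forms. Start with all valid productions whose rank is at most the largest rank in $G$. They generate exactly the forms of $G$. Visit them in decreasing order, and delete each one whose deletion loses no form. When a retained $\pi$ was visited, the current set consisted of $\pi$, the retained productions above it, and all valid productions below it. So the result is canonical.

Suppose two canonical grammars have the same forms, and let $\pi$ be the greatest production that lies in just one of them. Every proper production of the other grammar is then either shared, or valid and below $\pi$. This contradicts Definition 4 for $\pi$. ∎

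The learner sees sentences and not forms, so we need observable versions of these notions. A *trial* of a possible production $\rho$ for $A$ replaces a sure $A$-block of a sentence by an instance of $\rho$. If $A=S$, it replaces the bare form. The children of $\rho$ give new blocks in the resulting string. The trial *refutes* $\rho$ if either

- the resulting string is not in $L$, or
- a new block with a tame label crosses another block with that label, whether new or one of the remaining sure blocks.

Call $\rho$ *plausible* if no trial refutes it. Let $G_\pi$ be $G-\pi$ together with all plausible $\rho\prec\pi$.

**Definition 5.** $G$ is *economical* if $L\not\subseteq\mathcal L(G_\pi)$ for every proper production $\pi$.

**Definition 6.** Let $\pi$ be a proper production for $A$, and let $m(\tau)$ be the number of cherries of a derivation $\tau$ that are labelled $\pi$. A sentence $w$ is a *probe* for $\pi$ if the minimum of $m(\tau)$ over the derivations of $w$ is 1. If $A$ is wild, we also require the maximum to be at most the number of anchors of $A$ absent from $w$.

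Different derivations of a probe may use $\pi$ in different places, and different numbers of times.

Let $\mathfrak H$ be the class of anchored, separated, economical grammars in which every proper production has a probe. The next lemma shows that the last two requirements reduce to canonicity and a sufficient supply of anchors.

**Lemma 6.** *For each anchored $G$ there is a number $k$, depending only on its proper productions and on $\prec$, with the following property. If every wild nonterminal has at least $k$ anchors, then $G$ is economical if and only if it is canonical, and in that case every proper production has a probe.*

*Proof.* Call a spelling *faithful* if it uses no anchor of a wild nonterminal twice. We use the following observation.

(∗) Let $\psi$ be any form in which no two blocks with the same tame label cross, and let $w$ be a faithful spelling of it. Then every derivation of $w$ in $G$ has form $\psi$.

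Indeed, the wild blocks are forced by the spelling, and the tame ones by Lemma 2. We now impose finitely many lower bounds on $k$. Let $r$ be the largest rank in $G$.

*Up to rank $r$, the plausible productions are the valid ones.* A sure block is a leaf. So a trial of a valid production spells a form of $G$, and cannot refute it.

Conversely, for each invalid $\rho$ of rank at most $r$, fix a form $\phi$ of $G$ that $\rho$ rewrites to some $\phi'$ which is not a form of $G$. If $k\ge|\phi|+r$, we can spell $\phi$ and $\phi'$ faithfully, agreeing on their common blocks. (If $\phi$ is bare, we spell only $\phi'$.) This gives a trial. Either two blocks of $\phi'$ with the same tame label cross, or by (∗) the spelling of $\phi'$ is not in $L$. In both cases $\rho$ is refuted.

*Economy is equivalent to canonicity.* Now $G_\pi$ is the grammar described in Definition 4, and all its forms are forms of $G$. If it loses no form, it generates $L$. If it loses a form, fix one such $\phi$ and take $k\ge|\phi|$. By (∗), a faithful spelling of $\phi$ lies in $L\setminus\mathcal L(G_\pi)$.

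*Probes exist.* Let $\nu(\phi)$ be the number of positions of $\phi$, plus its number of blocks, plus twice its number of letters. For the bare form put $\nu=0$. Every rewriting step increases $\nu$.

Suppose $G$ is canonical, so that $G-\pi$ loses a form. Choose a lost form $\phi$ with least $\nu$, take $k\ge2|\phi|$, and let $w$ be a faithful spelling of $\phi$.

By (∗), any derivation $\tau$ of $w$ has form $\phi$. Undoing a cherry of $\tau$ gives a form $\psi$ of $G$ with smaller $\nu$, so $\psi$ is a form of $G-\pi$. That cherry must be labelled $\pi$, since otherwise $\phi$ would be a form of $G-\pi$ too. Hence $m(\tau)\ge1$.

Deriving $\psi$ without $\pi$ and then applying $\pi$ once gives a derivation of $w$ with $m=1$. Finally, a derivation of $w$ has at most $|\phi|$ cherries, and at least $|\phi|$ anchors of each wild nonterminal are absent from $w$. So $w$ is a probe. ∎

### 5.1 The extent of the class

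We recall the conditions of Clark (2021c). A grammar underlying a member of $\mathfrak P_r$ is well-nested, with dimension at most 2 and rank at most $r$. Each non-start nonterminal has an anchor, and has two if its dimension is 1.

A *Dyck context* is a context $u\square v$ or $u\square m\square v$ in which $uv$, and $m$ if present, are well bracketed for every Dyck pair. Say that a production for $A$ is *Dyck-valid* if every Dyck context that accepts an anchor of $A$ also accepts the instances of the production. For $S$ one uses the empty context. Clark's remaining conditions are these.

- *Completeness:* $P$ consists of the well-nested Dyck-valid productions of rank at most $r$ that are not composites of two others. Lexical productions over all of $\Sigma$ are eligible. They are never composites, by Definition 1.
- *Local unambiguity:* for each $\pi\in P$ there is a sentence all of whose derivations use $\pi$ in one fixed Dyck context, with fixed yields for its children.

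**Lemma 7.** *Every grammar satisfying these conditions is in $\mathfrak H$.*

*Proof.* There are no wild nonterminals, so by Lemma 6 it suffices to prove separation and canonicity.

Anchors of dimension 1 are bundles because their nonterminals have two anchors. For an anchor $\mathbf a$ of dimension 2, local unambiguity gives a Dyck context that accepts it. The two letters of any Dyck pair therefore occur equally often in $\mathbf a$. This proves (S0).

By Lemma 4, bundles have dimension at most 2, and the letters of a bundle of dimension 2 occur only in entries equal to it. Leaves do not cross. So $L$ is nested for these bundles, and their clear occurrences are exactly the leaves that spell them.

An anchor placed in a Dyck context that accepts it is a clear occurrence. In dimension 1 this is trivial, and in dimension 2 it holds because bracket matching gives a nesting. Completeness now yields:

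(†) If $\mathbf a\in X_A$ and $\mathbf a\le\mathbf t$, then $A(\mathbf t)\in P$.

So substitutes contain no anchor letters. Sentences whose leaves are all anchors then give (S2).

For (S1), suppose $\mathbf x\le\mathbf b\in X_B$, and let $A(\mathbf t)$ be any production containing a letter of $\mathbf x$. Replace one occurrence of $\mathbf x$ in $\mathbf t$ by $\mathbf b$ to obtain $\mathbf t'$. Replacing a clear occurrence of $\mathbf a\in X_A$ by $\mathbf t$ gives a sentence in which this occurrence of $\mathbf x$ is clear. Hence $\mathbf a\le\mathbf t'$, and $A(\mathbf t')\in P$ by (†). Since $\mathbf b$ is an anchor, this production is $B(\mathbf b)$. Thus $A(\mathbf t)=B(\mathbf x)$, and $\mathbf x$ is an anchor of $B$.

For canonicity, let $\pi$ be a proper production and let $\rho\prec\pi$ be valid. Then $\rho$ has rank at most $r$. It is well-nested, since no form of $G$ has crossing blocks. It is Dyck-valid, since an anchor accepted by a Dyck context is a leaf there. By completeness and induction on (rank, growth), either $\rho\in P$ or $\rho$ is a composite of productions of $P$ below $\rho$. So $G-\pi$ simulates $\rho$. But $G-\pi$ loses a sentence by local unambiguity, and hence loses a form. ∎

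The inclusion is proper, as each of our examples shows. Separation is immediate in all of them.

In Example 1, consider a plausible binary production for $A$. A trial on $aa'$ forces the variable order $x_1y_1x_2y_2$. Trials on $aba'b'$ refute the two incorrect placements of the comma, by producing $abaa'a'b'$ and $aaa'ba'b'$. So the grammar is economical. The sentences $aa'$ and $aaa'a'$ are probes, and the grammar is in $\mathfrak H$ with just its two anchors.

Example 2 is canonical, and so is exactly one of the grammars in Example 3, although neither of the latter is complete. Lemma 6 puts these canonical grammars in $\mathfrak H$.

More generally, $\mathfrak H$ allows arbitrary patterns of crossing and of ambiguity.

**Lemma 8.** *Let $H$ be a grammar over $\Sigma_0$, not necessarily anchored, whose entries have dimension 1 and in which no production is a composite of others. Then $H$ is a subgrammar of some $G\in\mathfrak H$ whose derivations of strings in $\Sigma_0^*$ are exactly those of $H$.*

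*Proof.* For each $A\ne S$, of dimension $d$, make the following additions.

- Give $A$ $k\ge2$ fresh anchors.
- Add a *marker* $M_A$ of dimension 1, whose only productions are two fresh anchors.
- Add $S\to M_AM_A$.
- Add the *frame* $S\to M_Ax_1M_A\cdots x_dM_A$, where $x_1,\dots,x_d$ are the components of a child $A$.

The claim about $\Sigma_0^*$ is clear. A form containing $M_A$ is either $M_AM_A$ or the frame filled with something derived from $A$.

No possible production for $M_A$ is valid. Rewriting the first block of $M_AM_A$ shows that its right hand side must begin with $M_A$. Rewriting the second then gives adjacent markers in a form other than $M_AM_A$.

Applying a valid nonlexical production to a frame, or to the bare form, shows that it belongs to $G$ or is a composite of smaller productions of $G$. Let $\pi$ be a nonlexical production of $G$, and consider the form obtained by applying it in this way. That form has no letters. If it survived the change in Definition 4, it would therefore be a form of $G-\pi$, and $\pi$ would be a composite of other productions. This is false by assumption for productions of $H$, and by inspection for the new ones. For a proper lexical production $B(b)$, the form $M_B\,b\,M_B$ is lost. So $G$ is canonical.

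Condition (S0) holds because every non-start nonterminal has two anchors. By Lemma 4, each bundle $\mathbf x$ is an entry. Suppose it is an entry of $A$ and $\mathbf x\le\mathbf b\in X_B$. Making the replacement in the frame of $A$, or in a sentence of two markers if $A$ is a marker, forces $A=B$. So $\mathbf x$ is an anchor of $B$, which gives (S1).

A substitute of dimension at least 2 fills a frame, so it contains no marker letters. The frame of $B$ filled with an anchor has only $\dim B$ other letters, and a sentence of two markers has none. This gives (S2). Finally, choose $k$ by Lemma 6. ∎

By the usual normal form constructions (Seki et al., 1991), every nonempty multiple context-free language without the empty string has such a grammar $H$. Some of these languages have no well-nested grammar of any dimension (Kanazawa and Salvati, 2010). Restricting to a subalphabet preserves well-nestedness, so the same is true of some languages generated by grammars in $\mathfrak H$.

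### 5.2 Identifiability

The following procedure takes two sets of strings $T\subseteq D$. Later, $D$ will consist of the observed strings and $T$ of the frequent ones.

**Procedure Reconstruct.**

1. Compute the alphabet, the bundles and the clear occurrences, using $D$ in place of $L$. Write $\mathbf x\sqsubseteq\mathbf t$ if replacing a clear occurrence of $\mathbf x$ in a member of $T$ by $\mathbf t$ always gives a member of $D$.
2. Initially no tuple is *marked*. For each dimension $d$, in decreasing order:
   - Call a bundle of dimension $d$ *live* if its letters occur in some member of $D$ that has no marked tuple as a subsequence.
   - Select as anchors the live $\mathbf x$ such that $\mathbf y\sqsubseteq\mathbf x$ implies $\mathbf x\sqsubseteq\mathbf y$ for every live $\mathbf y$. Group them into nonterminals by mutual $\sqsubseteq$.
   - Mark each unselected $\mathbf t\in\Sigma^d$ with $\mathbf a\sqsubseteq\mathbf t$ for some selected $\mathbf a$.
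3. Add a start symbol. Declare $A$ tame if $D$ is nested for $X_A$. A possible production *survives* if no trial on the bare form or on a member of $T$ refutes it, again using $D$ in place of $L$.
4. Find the least $r\geq1$ such that the anchor productions and the survivors of rank at most $r$ generate every member of $D$. Visit these survivors in decreasing order, deleting each one if the remaining grammar still generates every member of $D$.

For $G\in\mathfrak H$ with largest rank $r_*$, a *characteristic set* is a finite $W\subseteq L$ containing:

- a sentence for each letter, and a counterexample for each pair that is not a Dyck pair;
- for each set $X_A$, and for the set of bundles of each dimension, a sentence with no nesting for that set, if there is one;
- a sentence witnessing each failure of a relation $\mathbf x\le\mathbf t$;
- a sentence as in (S2) for each anchor;
- the starting sentence of a refuting trial for each implausible non-start production of rank at most $r_*$;
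- a sentence outside $\mathcal L(G_\pi)$ for each proper $\pi$.

For fixed dimension and rank, this requires polynomially many sentences in $|\Sigma|$.

Call $(T,D)$ *closed* if $D$ contains all instances of the start productions of $G$, and also every string obtained from a member of $T$ by replacing a sure $A$-block by an instance of a production of $G$ for $A$.

**Lemma 9.** *Let $G\in\mathfrak H$ have characteristic set $W$. If $W\subseteq T\subseteq D\subseteq L$ and $(T,D)$ is closed, then Reconstruct returns a grammar isomorphic to $G$.*

*Proof.* Step 1 finds the true bundles and clear occurrences. By the choice of $W$, $\mathbf x\sqsubseteq\mathbf t$ implies $\mathbf x\le\mathbf t$. By closure, $\mathbf a\sqsubseteq\mathbf t$ whenever $\mathbf a\in X_A$ and $\mathbf t$ is an entry of $A$.

Suppose step 2 is correct above dimension $d$. Then all non-anchor entries of higher dimension are marked, and every marked tuple is a substitute of higher dimension. By (S2), the anchors of dimension $d$ are live. By (S1), a bundle $\mathbf y$ satisfies $\mathbf y\sqsubseteq\mathbf b$, for $\mathbf b\in X_B$, exactly when $\mathbf y\in X_B$. So these anchors are selected and correctly grouped.

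Let $\mathbf x$ be any other live bundle, and take a derivation of a sentence showing that it is live. By Lemma 4, some non-anchor leaf has $\mathbf x$ as a subsequence. Its entry is unmarked, so it has dimension $d$ and equals $\mathbf x$. Thus $\mathbf x$ is an entry of some $B$. For $\mathbf b\in X_B$ we have $\mathbf b\sqsubseteq\mathbf x$, while (S1) rules out $\mathbf x\sqsubseteq\mathbf b$. Hence $\mathbf x$ is not selected.

Step 3 finds the tame nonterminals by Lemma 3. Every proper production of $G$ survives, by closure. Every survivor of rank at most $r_*$ is plausible, by the choice of $W$ and because $D\subseteq L$.

In step 4, rank $r_*$ is sufficient. The survivors of smaller rank all lie in $G_\pi$ for any $\pi\in P$ of rank $r_*$, so they fail to generate $W$. Hence $r=r_*$.

During the deletions, the current grammar contains $G$, and every visited production that remains belongs to $G$. To see that this persists, consider the next production. If it is outside $G$, it is deleted, because $G$ generates $D$. If it is $\pi\in P$, deleting it would leave a subgrammar of $G_\pi$, so it is kept. The final grammar is $G$. ∎

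**Theorem 1.** *Two grammars in $\mathfrak H$ that generate the same language are isomorphic.*

*Proof.* Apply Lemma 9 with $T=D=L$. ∎

## 6 Weighted and probabilistic MCFGs

A probabilistic grammar $\langle G;p\rangle$ gives each production a positive probability, and these sum to 1 for each left hand side. We assume that the derivations have total probability 1 and that the expected sentence length $\ell$ is finite. Write $\mathbb P$ for the distribution on sentences.

Let $z_A$ be the total probability of the anchor productions of $A$, and put $z_S=1$. For a production $\pi$ for $A$ with children $B_1,\dots,B_k$, define its weight by
$$\theta(\pi)=\frac{p(\pi)}{z_A}\prod_{i=1}^k z_{B_i}.$$
The factors $z$ cancel in a derivation, so its weight equals its probability.

The anchor weights of each nonterminal sum to 1. Given the proper part of a derivation, its anchors are independent and have these weights as their probabilities. Let $q(w)$ be the product of the weights of the anchors occurring in $w$, with multiplicity. It depends only on the letter counts of $w$. Then
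$$F(w):=\frac{\mathbb P(w)}{q(w)}=\sum_{\tau\text{ a derivation of }w}\omega(\tau),$$
where $\omega(\tau)$ is the product of the weights at the proper nodes of $\tau$.

### 6.1 Weights as roots

Let $w$ be a probe for a proper production $\pi$ for $A$. If $A=S$, put $c_0=F(w)$, $c_1=1$, and $c_j=0$ for $j>1$.

Otherwise choose a sequence of anchors $\mathbf a_1,\mathbf a_2,\dots$ of $A$. If $A$ is tame, they all equal its first anchor. If $A$ is wild, they are its anchors absent from $w$, in alphabetical order. For a sentence $v$, let $M_j(v)$ count the sets of $j$ sure $A$-blocks of $v$ that

- spell $\mathbf a_1,\dots,\mathbf a_j$ when listed in order of their first positions, and
- can be simultaneously replaced by instances of $\pi$ to give $w$.

The count is 0 if the sequence has fewer than $j$ terms. Put
$$c_j=\sum_{v\in L}M_j(v)F(v).\tag{1}$$
Only terms with $|v|\le|w|$ and $j\le|w|$ can be nonzero. In both cases define
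$$\Phi(t)=\sum_{j\ge0}c_j(-t)^j.$$

**Lemma 10.** *$\theta(\pi)$ is the least positive root of $\Phi$, and it is a simple root.*

*Proof.* If $A=S$, a cherry labelled $\pi$ is the whole tree. So $w$ has just one derivation, and $\Phi(t)=\theta(\pi)-t$.

Otherwise we use inclusion–exclusion in its standard form, by marking subsets of occurrences (see Goulden and Jackson, 1983). Take a derivation $\tau$ of $w$ and mark $j$ of its cherries labelled $\pi$. Replace them, in order of first position, by leaves carrying $\mathbf a_1,\dots,\mathbf a_j$. Definition 6 ensures that there are enough anchors.

The result is a derivation of some sentence $v$. The new leaves are sure blocks: either $A$ is tame, or each of their anchors occurs once. They therefore form a set counted by $M_j(v)$.

Conversely, take a set counted by $M_j(v)$ and any derivation of $v$. By Lemma 3 the blocks of the set are leaves of that derivation. Expand them by $\pi$, with the anchors of the children read off from $w$. This inverts the previous construction.

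Each replacement removes one factor $\theta(\pi)$ from $\omega$. Summing over the derivations of $w$ gives
$$\sum_\tau\binom{m(\tau)}{j}\omega(\tau)=\theta(\pi)^jc_j,$$
and hence
$$\Phi(t)=\sum_\tau\omega(\tau)\left(1-\frac{t}{\theta(\pi)}\right)^{m(\tau)}.\tag{2}$$
Every $m(\tau)$ is at least 1, so $\Phi$ is positive on $[0,\theta(\pi))$ and vanishes at $\theta(\pi)$. Some $m(\tau)$ equals 1, so $\Phi'(\theta(\pi))<0$. ∎

In Example 2, if $a$ is the first anchor, the probe $aaa$ gives $\theta(A\to AA)=F(aaa)/(2F(aa))$.

## 7 Algorithm

### 7.1 Estimators

Given $N$ independent sentences, let $\hat{\mathbb P}$ be their empirical distribution. Let $D$ be the set of observed strings, and $T$ the set of those seen at least $\sqrt N$ times.

For $\mathbf a\in X_A$, consider the sample sentences that contain a letter of $X_A$. Let $\hat\theta(A(\mathbf a))$ be the fraction of them in which the leftmost such letter belongs to $\mathbf a$. By the independence noted in Section 6, the corresponding conditional probability is $\theta(A(\mathbf a))$.

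These estimates define $\hat q$ and $\hat F=\hat{\mathbb P}/\hat q$. Using $\hat F$ in place of $F$, and summing over $v\in D$ in (1), gives a polynomial $\hat\Phi$ for each probe.

### 7.2 Algorithm

- Run Reconstruct on $(T,D)$ to obtain $\hat G$, searching for $r$ only up to the length of the longest observed string.
- Estimate the anchor weights.
- For each proper production $\pi$ of $\hat G$, take the first probe in $D$, ordered by length and then alphabetically. Let $\hat\theta(\pi)$ be the least positive root of $\hat\Phi$, computed to within $1/N$.
- Define $h_A(y)=\sum_\pi\hat\theta(\pi)\prod_i y_{B_i}$, where the sum is over the productions for $A$. Starting from $y=0$, repeat $y\leftarrow h(y)$ $N$ times. Output $\hat G$ with probabilities
$$\hat p(\pi)=\frac{\hat\theta(\pi)\prod_i y_{B_i}}{h_A(y)}.$$

If any step is undefined, return a fixed default grammar. The last step is the usual renormalisation of a weighted grammar (Abney et al., 1999).

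## 8 Correctness

Let $\mathfrak Q$ be the class of probabilistic grammars $\langle G;p\rangle$ with $G\in\mathfrak H$. By Lemma 6, it includes every probabilistic grammar that

- is anchored and separated (Definitions 2 and 3);
- is canonical (Definition 4); and
- has at least the number of anchors given by Lemma 6 for each wild nonterminal, if there are any.

By Lemma 7 and the examples,
$$\bigcup_r\mathfrak P_r\subsetneq\mathfrak Q .$$

For a target in $\mathfrak Q$ with largest rank $r_*$ and characteristic set $W$, put
$$\mu=\min\Bigl(\min_{w\in W}\mathbb P(w),\ \min_{\pi\in P}p(\pi)^{r_*+1}\Bigr).$$

**Theorem 2.** *Let $\langle G;p\rangle\in\mathfrak Q$, and run the algorithm on $N$ independent sentences.*

*(a) If $N\ge4/\mu^2$, then with probability at least*
$$1-18\,\ell\mu^{-1}\sqrt N\,e^{-\mu\sqrt N/8}$$
*the grammar $\hat G$ is isomorphic to $G$. On this event, the number of arithmetic and symbolic operations is polynomial in the total length of the sample, for targets of fixed dimension and rank.*

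*(b) There is a constant $C$, depending on the target, such that the following holds for all $\epsilon,\delta\in(0,\tfrac12)$. If*
$$N\ge C\bigl(\log^2(1/\delta)+\epsilon^{-2}\log(1/\delta)\bigr),$$
*then with probability at least $1-\delta$ the output grammar is isomorphic to $G$ and $|\hat p(\pi)-p(\pi)|<\epsilon$ for every production $\pi$.*

*Proof.* **The grammar.** We verify the hypotheses of Lemma 9. We have $|W|\le1/\mu$ and $N\mu/2\ge\sqrt N$. By the Chernoff bound, $W\not\subseteq T$ has probability at most
$$\mu^{-1}e^{-\mu N/8}.\tag{3}$$

Call $w$ *heavy* if $\mathbb P(w)\ge1/(8\sqrt N)$, and let $s=\lceil\sqrt N\rceil$. Since $e^2<8$, a sentence that is not heavy lies in $T$ with probability at most
$$\binom Ns\mathbb P(w)^s\le\bigl(e\sqrt N\,\mathbb P(w)\bigr)^s\le8\sqrt N\,\mathbb P(w)\,e^{-\sqrt N}.$$
So all members of $T$ are heavy, except with probability at most
$$8\sqrt Ne^{-\sqrt N}.\tag{4}$$

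The heavy sentences have total length at most $8\ell\sqrt N$, and so contain at most that many sure blocks. A production together with anchors for its children has probability at least $\mu$. Each nonterminal therefore has at most $1/\mu$ such expansions.

Suppose $w'$ results from one such expansion of a sure block of a heavy sentence $w$. By Lemma 3, the expansion maps the derivations of $w$ injectively to derivations of $w'$. It multiplies their probabilities by at least $\mu$, so $\mathbb P(w')\ge\mu/(8\sqrt N)$. The same lower bound holds for instances of start productions. The probability that any of these strings is missing from $D$ is at most
$$(8\ell\sqrt N+1)\,\mu^{-1}e^{-\mu\sqrt N/8}.\tag{5}$$

Outside these three events, $W\subseteq T$ and $(T,D)$ is closed, so Lemma 9 applies. Adding (3), (4) and (5) gives the bound in (a).

**Running time.** For fixed dimension and rank, there are polynomially many tuples, possible productions and trials, and chart parsing takes polynomial time (Seki et al., 1991). Parsing with min-plus and max-plus weights finds the extreme values of $m(\tau)$, and so recognises probes.

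It remains to compute $M_j(v)$. For wild $A$ there is at most one set to check. For tame $A$, fix a derivation of $v$ and regard it as an acyclic grammar with one nonterminal for each node. Give each leaf $A(\mathbf a_1)$ the additional option of expanding by $\pi$ with anchor children. Then $M_j(v)$ is the number of derivations of the probe that take this option $j$ times, which a chart parser can count. The roots can be found by Sturm sequences and bisection. This proves (a).

**The weights.** From here on, implied constants depend on the target. Fix the first probe in $L$ for each proper production. Given the correct grammar and these probes, the estimators depend on the empirical frequencies of a fixed finite set of events. By Hoeffding's inequality, all these frequencies are within $\eta$ of their probabilities, except with probability $O(e^{-2N\eta^2})$.

For small $\eta$, the fixed probes then belong to $D$, so the algorithm chooses them. The anchor weights and the coefficients of each $\hat\Phi$ have error $O(\eta)$.

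By (2), there is $\gamma>0$ such that $\Phi(t)\ge\gamma(\theta(\pi)-t)$ on $[0,\theta(\pi)]$, and $\Phi(t)\le-\gamma(t-\theta(\pi))$ on a fixed interval just to the right of $\theta(\pi)$. So, for a suitable constant $K$, the polynomial $\hat\Phi$ is positive on $[0,\theta(\pi)-K\eta]$ and negative at $\theta(\pi)+K\eta$. Its least positive root lies between these two points. Thus all the weights have relative error at most some $\zeta=O(\eta+1/N)$.

**Normalisation.** Put $g_A(x)=\sum_\pi p(\pi)\prod_i x_{B_i}$, summing over the productions for $A$. Then $g(\mathbf 1)=\mathbf 1$. In the coordinates $x_A=z_Ay_A$, the algorithm iterates a map $\hat g$ that satisfies $(1-\zeta)g\le\hat g\le(1+\zeta)g$ on nonnegative vectors.

Let $J$ be the Jacobian of $g$ at $\mathbf 1$, and let $u_A$ be the expected number of nodes in a tree generated from $A$. A derivation of $w$ has at most $3|w|$ proper nodes, since each increases $\nu$, and at most $|w|$ anchor leaves. As $\ell$ is finite and every nonterminal occurs with positive probability, $u$ is finite.

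Conditioning on the first production gives $Ju=u-\mathbf 1$. Hence $J$ has operator norm less than 1 for the norm $\|x\|=\max_A|x_A|/u_A$. Moreover,
$$(1+\zeta)\,g(\mathbf 1+2\zeta u)=\mathbf 1+2\zeta u-\zeta\mathbf 1+O(\zeta^2).$$
By monotonicity, for small $\zeta$ the iterates stay in the box $0\le x\le\mathbf 1+2\zeta u$. On this box the Jacobian of $g$ is nonnegative and at most $(1+O(\zeta))J$ entrywise. So $g$ is a contraction there, with a constant $\kappa<1$ independent of $\zeta$. Consequently
$$\|x^{(n+1)}-\mathbf 1\|\le\kappa\|x^{(n)}-\mathbf 1\|+O(\zeta).$$
It follows that $x^{(N)}=\mathbf 1+O(\zeta+\kappa^N)$, and therefore $\hat p(\pi)=p(\pi)+O(\zeta+\kappa^N)$.

Take $\eta$ to be a sufficiently small constant multiple of $\epsilon$. For large enough $C$, this error is below $\epsilon$, and the failure probabilities from (a) and from Hoeffding's inequality sum to at most $\delta$. This proves (b). ∎

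## 9 Discussion

Two aspects of the result cannot be improved.

First, consider separated grammars with no wild nonterminals. Separation depends only on the language and the anchors. By Lemmas 5 and 6, every such grammar has a counterpart in $\mathfrak H$ with the same forms. No further grammar of this kind can therefore be added to the class without making Theorem 1 false. By contrast, Theorem 1 and Lemma 7 show that the languages of Examples 2 and 3 have no grammar in any $\mathfrak P_r$.

Second, the number of anchors in Lemma 6 cannot be an absolute constant. Both grammars of Lemma 1 are separated. They are also canonical, since their only valid productions are their own start productions, each of which gives a different form. Yet no learner can distinguish them.

**Language acquisition.** On this account, crossing dependencies do not prevent strong learning. What they require is lexical variety, so that different occurrences of one category can be distinguished in some sentences. We do retain the idealisation of Clark (2021c) that discontinuous categories have lexical anchors of their own.

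**Future work.** The proof of Lemma 6 gives no effective bound on the number of anchors. The quantity $\mu$ can be very small, so Theorem 2 does not give a sample bound polynomial in the size of the grammar alone. Also, the productions are selected by conditions on the language. A learner that used the probabilities for this choice might recover some grammars that are not canonical.

**Conclusion.** Strong learning from anchors extends to MCFGs of every dimension and rank. Well-nestedness can be replaced by a sufficient supply of anchors, completeness can be weakened to a choice of canonical grammar, and local unambiguity can be dropped.
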